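# Global Convergence of Pseudo-Transient Continuation via a Scalar Inequality: A Short Proof for Feasible, Strictly Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter gives a short proof of the global convergence of the pseudo-transient continuation (PTC) solver of Calogero, Pagone, and Rizzo for feasible, strictly convex quadratic programs (QPs). The proof uses neither variational inequalities nor the projection lemma. It rests on one scalar fact: when two numbers change, their maximum changes by an amount lying between the two changes. For all positive tuning parameters and all initial conditions, the PTC system converges to a Lagrange multiplier, and the associated primal variable converges to the optimum. If the multiplier is unique, it is globally asymptotically stable, which is the original statement. Uniqueness is asserted in the original work, but we show that it can fail, also in Model Predictive Control (MPC). The same proof covers both cases.**

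***Index Terms*—Pseudo-transient continuation, quadratic programming, Lyapunov stability**

## I. Introduction

Pseudo-transient continuation (PTC) finds a zero of a map $F$ by following a differential equation, here $\dot\lambda=-\beta F(\lambda)$. Calogero, Pagone, and Rizzo [1] build a fast solver for strictly convex quadratic programs (QPs) by taking for $F$ a residual of the Karush-Kuhn-Tucker (KKT) conditions. Their main result [1, Proposition 1], obtained through a general stability criterion [1, Theorem 1], states that this system has a unique, globally asymptotically stable (GAS) equilibrium.

The proof in [1] turns the KKT conditions into a variational inequality, derives a second inequality from the optimality conditions of a projection, and adds suitable instances of the two. This technique goes back at least to He [2], and it is the simplest earlier route to the full result that we know. Flows of the same type have been studied as recurrent neural networks [3] and as gradient projection or proximal gradient dynamics [4]–[6]. They have also been treated by contraction theory, through matrix inequalities [7], [8].

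In this letter, we prove the result directly. Each component of $F$ is the maximum of two affine functions, so its increment lies between their increments. Summing this statement over the components gives the Lyapunov inequality. The inequality and its weight matrix are those of [1], and are of the type found in [2]. The observation on increments was used by Chen and Xiang [9] for error bounds in complementarity problems, and it is a form of the slope restriction used in [7], [8]. Our contribution is to show that it can replace the whole variational part of the convergence proof.

The statement in [1] also needs a correction. A feasible, strictly convex QP has a unique minimizer but may have many multipliers, in which case no equilibrium is GAS. We prove stability and global convergence for every feasible QP of the class considered in [1]. This gives global asymptotic stability whenever the multiplier is unique, that is, in every case in which it can hold. Apart from basic calculus and the existence and continuation of solutions of differential equations, we use only the KKT theorem.

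*Outline:* Section II contains the complete proof. Section III shows that multiple multipliers arise in Model Predictive Control (MPC). Section IV compares the proof with earlier ones, and Section V concludes.

## II. Convergence of Pseudo-Transient Continuation for Quadratic Programs

Consider the QP

$$\min_y\ \tfrac12 y^\top Hy+c^\top y\quad\text{s.t.}\quad Cy=p,\quad Dy\le q,\tag{1}$$

where, as in [1], $H=H^\top\succ0$, $C$ has full row rank, and $D\in\mathbb R^{N_I,n}$ is arbitrary. We assume that (1) is feasible, so that it has a unique minimizer $y^*$. Inequalities, maxima, and minima of vectors are component-wise, and $\|x\|_M^2=x^\top Mx$.

Section II-A writes the PTC residual as a maximum, and Section II-B deduces convergence.

### A. The KKT Residual as a Maximum

Since the cost is convex and the constraints are affine, the KKT theorem [10, Secs. 5.2.3 and 5.5.3] states that $y=y^*$ if and only if there exist $\mu$ and $\lambda$ such that

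$$Hy+c-C^\top\mu-D^\top\lambda=0,\qquad Cy=p,\tag{2a}$$

$$\lambda\le0,\qquad Dy\le q,\qquad \lambda_i(Dy-q)_i=0\ \ \forall i.\tag{2b}$$

We call any such $\lambda$ a *multiplier*.

For any given $\lambda$, the linear equations (2a) have exactly one solution $(y,\mu)$. With $K=CH^{-1}C^\top\succ0$, eliminating $\mu$ gives $y(\lambda)=G'D^\top\lambda+h'$, where

$$G'=H^{-1}-H^{-1}C^\top K^{-1}CH^{-1},\qquad h'=H^{-1}C^\top K^{-1}p-G'c.$$

Thus $Dy(\lambda)=G\lambda+h$, with $G=DG'D^\top$ and $h=Dh'$. The matrix $G'$ is symmetric and $G'C^\top=0$, so $G'=G'HG'\succeq0$. Hence

$$G=G^\top\succeq0.\tag{3}$$

For $\alpha,\beta>0$, the PTC system of [1] is

$$\dot\lambda=-\beta F(\lambda),\qquad F(\lambda)=G\lambda+h-\min\{G\lambda+h-\alpha\lambda,\ q\}.\tag{4}$$

Carrying out the subtraction, we obtain

$$F(\lambda)=\max\{\alpha\lambda,\ G\lambda+h-q\}.\tag{5}$$

The maximum of two numbers is zero exactly when both are nonpositive and one of them vanishes. Therefore $F(\lambda)=0$ is condition (2b) at $y=y(\lambda)$. It follows that the zeros of $F$ are exactly the multipliers, that at least one exists, and that $y(\lambda^*)=y^*$ at each zero $\lambda^*$.

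### B. Stability and Global Convergence

We start from the standard Lyapunov argument, stated so as to allow several equilibria. Its last step is the familiar one from Opial's lemma (see, e.g., [5]).

*Assumption 1:* The map $F:\mathbb R^m\to\mathbb R^m$ is continuous, and its zero set $S$ is nonempty.

*Assumption 2:* For some $M=M^\top\succ0$,

$$(x-x^*)^\top MF(x)>0,\qquad\forall x^*\in S,\ \forall x\notin S.\tag{6}$$

**Theorem 1:** Under Assumptions 1 and 2, every point of $S$ is a stable equilibrium of $\dot x=-\beta F(x)$, $\beta>0$, and every solution converges to a point of $S$.

*Proof:* Fix $x^*\in S$. Along any solution, $V=\frac12\|x-x^*\|_M^2$ satisfies

$$\dot V=-\beta(x-x^*)^\top MF(x)\le0.$$

So $x^*$ is stable, and the solution is bounded and hence defined for all $t\ge0$. Since $V\ge0$, there are times $t_k\to\infty$ with $\dot V(t_k)\to0$. Passing to a subsequence, let $x(t_k)\to\bar x$. Then $(\bar x-x^*)^\top MF(\bar x)=0$, so $\bar x\in S$ by (6). Consequently, $\|x(t)-\bar x\|_M$ is also nonincreasing. It tends to zero along $t_k$, and therefore as $t\to\infty$. ■

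When $S$ is a single point, this is [1, Theorem 1]. The substance of the convergence result is that the map (5) satisfies Assumption 2, and for this the following fact suffices.

**Lemma 1:** For all real numbers $a,b,u,v$,

$$\min\{u,v\}\ \le\ \max\{a+u,\,b+v\}-\max\{a,b\}\ \le\ \max\{u,v\}.$$

*Proof:* The middle expression is nondecreasing in $u$ and $v$, so replace both by the smaller of the two, or both by the larger. ■

**Proposition 1:** Let the QP (1) be feasible, with $H\succ0$ and $C$ of full row rank, and let $\alpha,\beta>0$. The equilibria of (4) are exactly the multipliers, and each of them is stable. From every $\lambda(0)\in\mathbb R^{N_I}$, the solution converges to a multiplier, and $y(\lambda(t))\to y^*$. In particular, if the multiplier is unique, then it is the unique equilibrium of (4) and is GAS.

*Proof:* Section II-A identifies the equilibria and gives Assumption 1. Let $F(\lambda^*)=0$, take any $\lambda$, and put $e=\lambda-\lambda^*$. In passing from $\lambda^*$ to $\lambda$, the two arguments of the maximum (5) change by $\alpha e$ and $Ge$. By Lemma 1, $F_i(\lambda)$ lies between $\alpha e_i$ and $(Ge)_i$, that is,

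$$\big(F_i(\lambda)-\alpha e_i\big)\big(F_i(\lambda)-(Ge)_i\big)\le0.\tag{7}$$

Summing over $i$ and using (3), we get

$$e^\top(\alpha I+G)F(\lambda)\ \ge\ \|F(\lambda)\|^2+\alpha\,e^\top Ge\ \ge\ \|F(\lambda)\|^2.\tag{8}$$

So Assumption 2 holds with $M=\alpha I+G\succ0$, and Theorem 1 applies. Finally, $y(\cdot)$ is continuous and equals $y^*$ at every multiplier. ■

*Remark 1:* Uniqueness of the multiplier, which [1] asserts for every QP (1), can fail. Consider minimizing $\frac12y^2$ subject to $y\le-1$ and $2y\le-2$. By (2), the equilibria of (4) form the segment

$$\{\lambda\le0:\ \lambda_1+2\lambda_2=-1\},$$

so none of them is asymptotically stable.

Uniqueness does hold if the rows of $C$, together with the rows of $D$ active at $y^*$, are linearly independent. In that case, (2b) sets the inactive components of $\lambda$ to zero, and (2a) determines the rest. Feasibility, which is implicit in [1], is necessary, since any zero $\lambda$ of (5) gives a feasible point $y(\lambda)$.

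## III. Application to Model Predictive Control

The MPC problem of [1, Sec. III] is a QP in the predicted states $\hat x_{i|k}$ and inputs $\hat u_{i|k}$. Its constraints include

$$\hat x_{0|k}=x_k,\qquad \underline x\le\hat x_{0|k}\le\overline x,\tag{9}$$

where $x_k$ is the measured state. Suppose that this QP satisfies the hypotheses of Proposition 1, and that one component of $x_k$ equals its upper bound.

An active row of $D$ then coincides with a row of $C$. For any $s\ge0$, we may subtract $s$ from the corresponding component of $\lambda$ and add $s$ to that of $\mu$ without violating (2). The PTC system therefore has a half-line of equilibria, and an argument that requires a unique zero of $F$ does not apply. Proposition 1 still guarantees that the predicted states and inputs converge to the optimal ones, from any initial $\lambda$.

## IV. Comparison with Earlier Proofs

*1) Projection arguments:* The proof in [1] reaches (8) through the following steps, numbered as in that paper:

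- the KKT conditions are rewritten as a mixed complementarity problem, a variational inequality, and a projection equation, by means of two cited equivalences [1, (7)–(9)];
- the truncation is characterized as the solution of a minimization problem, whose optimality conditions give a projection inequality [1, (19)–(21)];
- test points are chosen in the variational and projection inequalities, and the results are added and rearranged [1, (23)–(26)].

Here the first step is replaced by the subtraction (5), and the other two by Lemma 1. No test points have to be found, and the only property of $\lambda^*$ used in (7) is $F(\lambda^*)=0$. The final expansion and the Lyapunov function are unchanged. One could also abbreviate [1] by quoting the firm nonexpansiveness of projections, but the standard proof of that property is the same addition of two inequalities. The projection argument has the advantage of extending to general convex sets, which (1) does not require.

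*2) Contraction arguments:* With $x=-\lambda$ and time rescaled by $\alpha\beta$, system (4) becomes the firing-rate network

$$\dot x=-x+\max\{0,\ Wx+(h-q)/\alpha\},\qquad W=I-G/\alpha.$$

The analysis of such networks in [7] uses almost-everywhere Jacobians, a weight built from the spectral decomposition of $W$, and a Schur complement. It gives exponential rates when $G\succ0$, which we do not pursue. For singular $G$, it gives weak contraction [7, Corollary 9], and convergence needs a further argument. The result for symmetric weights in [8, Proposition 10] requires $G\succ0$.

The singular case matters here: $G=DG'D^\top$ is singular whenever the rows of $D$ are dependent, as happens with any two-sided bound. Our proof needs no distinction between the two cases. It also yields weak contraction with an explicit weight. Indeed, by Lemma 1, (7) and (8) hold for any two points $\lambda,\lambda'$, with $e=\lambda-\lambda'$ and with $F(\lambda)-F(\lambda')$ in place of $F(\lambda)$. Hence the distance between any two solutions in the norm $\|\cdot\|_{\alpha I+G}$ is nonincreasing.

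## V. Conclusions

For feasible, strictly convex QPs with independent equality constraints, the global convergence of PTC follows from two elementary facts: the KKT residual is a component-wise maximum, and $G$ is positive semidefinite. They give the global asymptotic stability stated in [1] whenever the multiplier is unique. When it is not, they still give stability of every equilibrium and convergence to the optimal solution.
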